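# Return Decomposition from Imperfect Predictors: Sharp Bounds for Every Error Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of RUDDER states that an optimal return decomposition removes the delay from a reward: expected future rewards vanish, and immediate rewards become differences of Q-values. We drop the assumption that the decomposition is optimal. Instead, it is learned from episodes with the help of $m$ candidate predictors, none of which has to be correct. For every seminorm that measures the error and every norm that measures the quality of the candidates, the total error is at most $(1+\delta)\Pi^2$ times that of the best candidate, plus $O_\delta(K^2\ln m)$. Here $K$ and $\Pi$ are the best constants in two martingale inequalities. The factor $\Pi^2$ is exactly optimal, and $K^2\ln m$ is optimal up to an absolute constant. The two conclusions of the RUDDER theorem turn out to behave differently. Vanishing future rewards are robust uniformly in the delay $T$. For the squared error of the redistributed rewards, the optimal factor is $\lfloor (T+3)^2/4\rfloor/(T+2)$. Finally, a decomposition that is not tailored to the error norm loses a factor of order $T/\ln T$.

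## 1 Introduction

A reward that arrives at the end of an episode says little about which actions earned it. Arjona-Medina et al. [1] address this problem with RUDDER, which predicts the return and redistributes it along the episode. Their main result, Theorem 4 in [1], has two parts. (I) Redistribution keeps the optimal policies. (II) If the partial sums of the decomposition equal the Q-values $\tilde q^\pi$ of the delayed reward Markov decision process (MDP), then the new Q-values satisfy

$$q^\pi(s_t,a_t)\;=\;r(s_t,a_t)\;=\;\tilde q^\pi(s_t,a_t)-\mathrm E[\tilde q^\pi(s_{t-1},a_{t-1})\mid s_t,a_t].\tag{1}$$

The conference version [2] adds a converse for second order Markov redistributions, and the method has recently been carried over to reasoning models [3]. Part (II) presupposes the exact Q-values. In practice they are learned, with a model class that does not contain them.

Several lines of work quantify learning from returns. Jia et al. [4] learn additive reward models from outcomes at a cost polynomial in the horizon. Nearly sharp rates are known for offline policy optimization [5] and for asymptotic regret [6] under such feedback. Ollivier [7] relates the error of value differences to the Dirichlet norm. For linear features, Liu and Olshevsky [8] bound the Dirichlet distance to the temporal difference (TD) fixed point uniformly as the discount tends to one. The amplification of approximation errors by TD was bounded in [9]. Closest in aim to our work are Mou et al. [10] and Amortila et al. [11], who find optimal approximation factors for linear value estimation in particular norms.

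We treat arbitrary finite classes and arbitrary norms on the error path of an episode, and we identify the optimal factor for each of them. Our upper bound allows changing policies and needs neither the Markov property nor Bellman completeness. The RUDDER theorem is the case of a single, correct candidate.

The proofs use three known devices. Minimax duality reduces the worst case to a Bayesian problem [12, 13]. The cumulative divergence of a Bayes mixture is at most $\ln m$ [14]. Lower bounds follow from processes that have different values but almost the same observations [15, Section 11.6], which can be arranged by hiding parameters in states that are never revisited [16]. Our contributions are a stability inequality for Q-value paths in every seminorm, the identification of the two constants, and constructions that match them.

## 2 Errors of Learned Reward Redistributions

Fix finite sets of states, of actions, and of returns in $[0,1]$. We observe $n$ episodes. Episode $i$ is a sequence $s_0,a_0,\ldots,s_T,a_T$ followed by a return $G_i$. The *history at $(i,t)$* consists of the earlier episodes and of episode $i$ up to $(s_t,a_t)$.

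An *environment* is any probability law of the $n$ episodes. Its Q-values are

$$\tilde q_{i,t}=\mathrm E[G_i\mid\text{history at }(i,t)].$$

The main example is an undiscounted delayed reward MDP, with time coded in the state, run with a Markov policy $\pi_i$ that is computed from the earlier episodes. Then $\tilde q_{i,t}=\tilde q^{\pi_i}(s_t,a_t)$.

A *predictor* $g$ maps histories to $[0,1]$. Since histories contain the earlier episodes, a learning algorithm is also a predictor. We write $g_i=(g_{i,0},\ldots,g_{i,T})$ for its values in episode $i$. As in [2], it defines the redistributed rewards

$$R_1=g_{i,0},\qquad R_{t+1}=g_{i,t}-g_{i,t-1}\quad(1\le t\le T),\qquad R_{T+2}=G_i-g_{i,T}.\tag{2}$$

**Two Equalities, Two Norms.** Let $e=g_i-\tilde q_i$. Vectors $x\in\mathbb R^{T+1}$ are extended by $x_{-1}=x_{T+1}=0$ where needed. Given the earlier episodes, the Q-values $q$ and the mean rewards $r$ of the redistributed process satisfy

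$$q(s_t,a_t)-r(s_t,a_t)=-\mathrm E[e_t\mid s_t,a_t],$$

$$r(s_t,a_t)-\mathrm E[\tilde q_{i,t}-\tilde q_{i,t-1}\mid s_t,a_t]=\mathrm E[e_t-e_{t-1}\mid s_t,a_t].$$

By Jensen's inequality, the violations of the two equalities in (1) are therefore controlled by

$$\|e\|_\infty=\max_t|e_t|\qquad\text{and}\qquad D(e)=\Big(\sum_{t=0}^{T+1}(e_t-e_{t-1})^2\Big)^{1/2}.$$

Other uses of the rewards call for other norms. From now on $N$ is any nonzero seminorm and $M$ is any norm on $\mathbb R^{T+1}$.

**Two Martingale Constants.** Both suprema below range over all finite probability spaces with a filtration $\mathcal H_0\subseteq\cdots\subseteq\mathcal H_T$. The *estimation constant* is given by

$$K(N)^2=\sup\big\{\mathrm E\,N(X)^2:\ X=(X_0,\ldots,X_T)\text{ a martingale},\ \mathrm E X_T^2\le1\big\}.$$

For a random vector $d$, which need not be adapted, put $\bar d_t=\mathrm E[d_t\mid\mathcal H_t]$. This is the projection that appears in Stein's inequality [17]. The *approximation constant* is given by

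$$\Pi(N,M)^2=\sup\big\{\mathrm E\,N(d-\bar d)^2:\ \mathrm E\,M(d)^2\le1\big\}.$$

Both constants are positive and finite, and we abbreviate them by $K$ and $\Pi$. Let $u_t=(0,\ldots,0,1,\ldots,1)$ have its first 1 at position $t$. A random sign times $u_t$ is a martingale, so $N(u_t)\le K$.

**The Loss.** Let $\varphi(z)=z^2$ for $0\le z\le1$ and $\varphi(z)=2z-1$ for $z\ge1$. We use the Huber loss

$$\ell_N(x)=K^2\,\varphi\big(N(x)/K\big).$$

It is at most $N(x)^2$, with equality if $N(x)\le K$. Appendix A1.3 shows that the linear branch cannot be dropped for general $N$. For a predictor $g$ and a finite class $\mathcal F$ of predictors, define

$$\mathrm{Err}_N(g)=\sum_{i=1}^n\mathrm E\,\ell_N(g_i-\tilde q_i),\qquad \mathrm{App}_M(\mathcal F)=\min_{f\in\mathcal F}\sum_{i=1}^n\mathrm E\,M(f_i-\tilde q_i)^2 .$$

**Q-Value Paths Are Stable.** Our first theorem bounds how far the whole path of Q-values moves when the law of an episode changes. The delay enters only through $K$.

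**Theorem 1.** *Let $P\ll Q$ be two laws of one episode, with Q-value paths $\tilde q^P$ and $\tilde q^Q$. Then*

$$\mathrm E_P\,\ell_N(\tilde q^P-\tilde q^Q)\le504\,K^2\,\mathrm{KL}(P\|Q).$$

*For $N=\|\cdot\|_\infty$ and for $N=D$, the same holds with $N^2$ in place of $\ell_N$.*

We prove this as Theorem A1 in the appendix.

## 3 Return Decomposition without Exact Q-Values

The next theorem replaces the assumption of an optimal decomposition by a bound that holds for every class of candidates.

**Theorem 2.** *Let $\mathcal F$ be a class of $m$ predictors and let $\delta>0$. There is a predictor $g$, which does not depend on the environment, such that (I) the redistribution (2) keeps the optimal policies, and (II) in every environment*

$$\mathrm{Err}_N(g)\;\le\;(1+\delta)\,\Pi^2\,\mathrm{App}_M(\mathcal F)\;+\;504\,(1+1/\delta)\,K^2\ln m.\tag{3}$$

*For $N=\|\cdot\|_\infty$ and for $N=D$, the same holds with $N^2$ in place of $\ell_N$.*

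We prove this as Theorem A2 in the appendix. The left side of (3) sums over all episodes, while the last term does not grow with $n$. Since the environment is arbitrary, the policy may be updated with the redistributed rewards themselves. If $m=1$, the candidate is exact, and $N$ is a norm, then (3) forces $g=\tilde q$ and we recover (1).

**Both Terms Are Optimal.** The following converse holds for each pair $(N,M)$ separately.

**Theorem 3.** *Fix $T,N,M$ and $m\ge2$. Let $b\ge0$ and $a_n\ge0$ have the following property. For every $n$, all finite sets of states, actions and returns, and every class $\mathcal F$ of at most $m$ predictors, some $g$ satisfies*

$$\mathrm{Err}_N(g)\le b\,\mathrm{App}_M(\mathcal F)+a_n$$

*in every MDP with a fixed policy. Then (I) $a_n\ge K^2\lfloor\log_2m\rfloor/256$ for all large $n$, and (II) if $a_n=o(n)$, then $b\ge\Pi^2$.*

We prove this as Theorem A3 in the appendix. Together with Theorem 2, it shows that $\Pi^2$ is exactly the infimum of the achievable approximation factors. Randomized learners cannot do better, because the loss is convex.

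**The Decomposition Must Depend on the Norm.** The exact decomposition is correct in all norms at once. No learned decomposition is near-optimal in all of them, even if one of two candidates is exact.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $T\ge2$ and $n=T^2$, some class $\mathcal F$ of two predictors has the following property. For every $g$ there are an MDP whose Q-function lies in $\mathcal F$ and a seminorm $N$ with*

$$\mathrm{Err}_N(g)\ge K(N)^2\,(cT/\ln T-1).$$

We prove this as Theorem A4 in the appendix. A predictor chosen for $N$ has error $O(K(N)^2)$ by Theorem 2.

The factor is optimal up to the logarithm. Indeed, $N(x)\le K(N)\sqrt{T+1}\,D(x)$, and $\varphi(\lambda z)\le\lambda^2\varphi(z)$ for $\lambda\ge1$. Hence the predictor chosen for $D$ has error $O(TK(N)^2)$ for every $N$.

## 4 Examples

For quadratic norms both constants reduce to linear algebra. Let $v^{<k}$ be the vector $v$ with all coordinates $t\ge k$ set to zero.

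**Theorem 5.** *If $N^2$ and $M^2$ are quadratic forms, then*

$$K=\max_{0\le t\le T}N(u_t),\qquad \Pi=\max_{1\le k\le T+1}\ \sup_{v\ne0}\frac{N(v^{<k})}{M(v)}.\tag{4}$$

*Moreover, the entries of Table 1 hold.*

We prove this as Theorem A5 in the appendix. In the table, $V_r(x)$ is the maximum of $(\sum_j|x_{t_j}-x_{t_{j-1}}|^r)^{1/r}$ over $0\le t_0<t_1<\cdots\le T$. It measures reward errors over windows that may be chosen in hindsight.

| $N$ | $M$ | $K^2$ | $\Pi^2$ |
|---|---|---|---|
| $\lVert\cdot\rVert_\infty$ | $\lVert\cdot\rVert_\infty$ | $\le4$ | $\le9$ |
| $D$ | $D$ | $2$ | $\lfloor(T+3)^2/4\rfloor/(T+2)$ |
| $D$ | $\big(D^2+\lVert\cdot\rVert_2^2/(T+1)\big)^{1/2}$ | $2$ | between $\sqrt{T+1}/6$ and $1+\sqrt{T+1}$ |
| $D$ | $\lVert\cdot\rVert_2$ | $2$ | $\le4$ |
| $V_r$, $r>2$ | $\lVert\cdot\rVert_2$ | $\le C_r$ | $\le4$ |
| $\sum_{t=0}^T\lvert x_t-x_{t-1}\rvert$ | $\lVert\cdot\rVert_2$ | $T+1$ | $\le4(T+1)$ |

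Table 1: The constants for several error measures. $C_r$ depends only on $r$.

**Future Rewards.** By the first row, the first equality in (1) survives both learning and misspecification with constants that do not depend on the delay.

**Immediate Rewards.** By the second row, the second equality does not. Even with arbitrarily many episodes, the worst-case squared reward error of a learner is about $T/4$ times that of the best candidate.

The reason is visible in (4). A tent-shaped error with a hidden sign changes slowly, so it causes little reward error. If the sign is revealed at the peak, conditioning on the observations removes the second half of the tent and leaves a jump. The next two rows show that the factor shrinks when the candidates also approximate the levels of the Q-values.

## 5 Discussion and Conclusion

**Limitations.** The predictor of Theorem 2 solves a convex feasibility problem with one variable per history. We do not give an efficient algorithm. The bounds are in expectation, and the absolute constant in front of $K^2\ln m$ is not sharp. The lower bounds use large state spaces, so they concern function approximation and not small tabular problems.

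**Conclusion.** We have extended the RUDDER theorem from exact to learned and misspecified return decompositions. In every error norm, the cost of learning is of order $K^2\ln m$, and misspecification is amplified by exactly $\Pi^2$. These two constants decide whether the delay matters.

## References

The references are listed in Appendix A4.

# Appendix

## A1 Upper Bounds

The function $\varphi$ is convex and increasing, so $\ell_N$ is convex. The function $\sqrt\varphi$ is concave and vanishes at zero, so it is subadditive. Hence

$$\sqrt{\ell_N(x+y)}\le\sqrt{\ell_N(x)}+\sqrt{\ell_N(y)}.\tag{A1}$$

We also use Doob's inequality: $\mathrm E\max_tY_t^2\le4\,\mathrm EY_T^2$ for every martingale $Y$.

### A1.1 Stability of Q-Value Paths

**Theorem A1.** *For $P\ll Q$ we have $\mathrm E_P\,\ell_N(\tilde q^P-\tilde q^Q)\le504K^2\,\mathrm{KL}(P\|Q)$. For $N=\|\cdot\|_\infty$ and $N=D$, the loss may be replaced by $N^2$.*

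*Proof.* By scaling we may assume $K=1$. Expectations are under $P$ unless indicated. Let $\mathcal H_t$ be generated by the episode up to $(s_t,a_t)$. Write $g_t=\tilde q_t^Q$ for $t\le T$ and $g_{T+1}=G$. For $0\le t\le T$ put

$$\Delta_t=g_{t+1}-g_t,\qquad b_t=\mathrm E[\Delta_t\mid\mathcal H_t],\qquad B_t=\sum_{s\le t}|b_s|,\qquad y_t=\min\{B_t,1\},$$

with $b_t=0$ on $P$-null atoms and $y_{-1}=0$. Let

$$B=B_T,\qquad \Phi=\mathrm E\,\varphi(B),\qquad I=\mathrm E\sum_ty_t|b_t|.$$

Since $\varphi(B)=\int_0^B2\min\{z,1\}\,dz$, we have

$$\mathrm E\,y_T^2\le\Phi\le2I.\tag{A2}$$

*Step 1: the total drift.* Let $v_t=g_t(1-g_t)\in[0,1/4]$. Then $\Delta_t^2=(1-2g_t)\Delta_t-(v_{t+1}-v_t)$. Since $y_t$ is nondecreasing, summation by parts gives

$$-\sum_ty_t^2(v_{t+1}-v_t)=\sum_t(y_t^2-y_{t-1}^2)v_t-y_T^2v_{T+1}\le y_T^2/4 .$$

With (A2), it follows that

$$\mathrm E\sum_ty_t^2\Delta_t^2\le I+\tfrac14\mathrm E\,y_T^2\le\tfrac32I.$$

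Consider $W=\prod_t\big(1+\tfrac13y_t\operatorname{sign}(b_t)\Delta_t\big)$. It is positive, and $\mathrm E_QW=1$ because $g$ is a $Q$-martingale. Jensen's inequality gives $\mathrm E\ln W\le\mathrm{KL}(P\|Q)$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/3$, we get

$$\mathrm{KL}(P\|Q)\ge\tfrac13I-\tfrac19\cdot\tfrac32I=\tfrac16I.$$

Therefore $\Phi\le12\,\mathrm{KL}(P\|Q)$.

*Step 2: the martingale part.* Let $x=\tilde q^P-\tilde q^Q$, and put

$$A_t=\sum_{s<t}b_s,\qquad Y_t=\mathrm E\Big[\sum_{s=0}^Tb_s\,\Big|\,\mathcal H_t\Big].$$

Then

$$x_t=\mathrm E[G-g_t\mid\mathcal H_t]=\mathrm E\Big[\sum_{s\ge t}b_s\,\Big|\,\mathcal H_t\Big]=Y_t-A_t .$$

Since $Y_T^2=(\sum_tb_t)^2\le2\sum_tb_t\sum_{s\ge t}b_s$, we obtain

$$\mathrm E\,Y_T^2\le S:=2\,\mathrm E\sum_tb_tx_t\le2\,\mathrm E\big[B\|x\|_\infty\big].$$

If $B\le1$, then $B\|x\|_\infty\le B(\|Y\|_\infty+B)=y_T\|Y\|_\infty+\varphi(B)$. If $B>1$, then $B\|x\|_\infty\le B\le\varphi(B)$. The Cauchy–Schwarz inequality, Doob's inequality and (A2) give

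$$S\le4\sqrt{S\Phi}+2\Phi\le S/2+10\Phi .$$

Thus $\mathrm EY_T^2\le S\le20\Phi$.

*Step 3: the norm.* The path $A=(A_0,\ldots,A_T)$ equals $\sum_{s<T}b_su_{s+1}$, so $N(A)\le B$. Also $\mathrm EN(Y)^2\le\mathrm EY_T^2$, because $K=1$. By (A1),

$$\mathrm E\,\ell_N(x)\le2\,\mathrm E\,N(Y)^2+2\Phi\le42\Phi\le504\,\mathrm{KL}(P\|Q).$$

For the maximum norm, $\|x\|_\infty\le1\le K(\|\cdot\|_\infty)$, so the loss already is the square. For $D$, telescoping $x_{t+1}^2-x_t^2$ gives $D(x)^2=-2\sum_{t=0}^Tx_t(x_{t+1}-x_t)$. Since $\mathrm E[x_{t+1}-x_t\mid\mathcal H_t]=-b_t$, we get $\mathrm ED(x)^2=S\le240\,\mathrm{KL}(P\|Q)$. This suffices because $K(D)\ge1$. □

### A1.2 Existence of the Return Decomposition

**Theorem A2.** *For every class of $m$ predictors and every $\delta>0$, some predictor $g$ keeps the optimal policies and satisfies (3) in every environment.*

*Proof.* The rewards (2) sum to $G_i$ in every episode, whatever $g$ is. Every policy therefore keeps its expected return, which proves (I).

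*Reduction to a prior.* There are finitely many histories, so the predictors form a compact cube. For an environment $P$ and $f\in\mathcal F$, define

$$\Psi_{P,f}(g)=\sum_i\mathrm E_P\Big[\ell_N(g_i-\tilde q_i^P)-(1+\delta)\Pi^2M(f_i-\tilde q_i^P)^2\Big]-504(1+1/\delta)K^2\ln m .$$

This function is continuous and convex in $g$. We need one $g$ at which all these functions are nonpositive. By compactness, it suffices to treat finitely many pairs $(P_k,f^k)$.

The minimax theorem [18] allows min and max to be exchanged for a continuous convex-concave function on a product of compact convex sets. Hence it suffices to find, for each probability vector $\nu$, a predictor $g$ with $\sum_k\nu_k\Psi_{P_k,f^k}(g)\le0$.

Draw $k$ from $\nu$, and then draw the episodes from $P_k$. Let $Q$ be the law of the episodes. For each $f$ with $\mu(f)=\Pr[f^k=f]>0$, let $P^f$ be their law given $f^k=f$. Let $g$ be the Q-value function of $Q$, defined arbitrarily on null histories. Let $p^f$ be the Q-value function of $P^f$.

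*Estimation.* We have $P^f\ll Q$. Apply Theorem A1 to the two laws of episode $i$ given the earlier episodes, and sum with the chain rule for KL:

$$\sum_f\mu(f)\sum_i\mathrm E_{P^f}\,\ell_N(g_i-p_i^f)\le504K^2\sum_f\mu(f)\,\mathrm{KL}(P^f\|Q)\le504K^2\ln m.\tag{A3}$$

The last step uses $P^f\le Q/\mu(f)$ and the fact that the entropy of $\mu$ is at most $\ln m$.

*Approximation.* Fix $f$ and $i$. Work with the joint law of $k$ and the episodes, conditioned on $f^k=f$. Let $\mathcal H_t$ be generated by the history at $(i,t)$, which does not include $k$. Put $d=f_i-\tilde q_i^{P_k}$.

The tower property gives $\mathrm E[\tilde q^{P_k}_{i,t}\mid\mathcal H_t]=p^f_{i,t}$. Hence $\bar d=f_i-p_i^f$ and $d-\bar d=p_i^f-\tilde q_i^{P_k}$. By the definition of $\Pi$,

$$\mathrm E\,N(p_i^f-\tilde q_i^{P_k})^2\le\Pi^2\,\mathrm E\,M(f_i-\tilde q_i^{P_k})^2.\tag{A4}$$

*Combination.* Inequality (A1) implies $\ell_N(x+y)\le(1+1/\delta)\ell_N(x)+(1+\delta)N(y)^2$. Take $x=g_i-p_i^f$ and $y=p_i^f-\tilde q_i^{P_k}$. Then (A3) and (A4) give $\sum_k\nu_k\Psi_{P_k,f^k}(g)\le0$.

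The same proof works with the loss $N^2$ whenever Theorem A1 holds for that loss. □

### A1.3 Why the Loss Has a Linear Branch

Let $T\ge1$ and $N(x)=|\sum_{t=1}^T(-1)^t(x_t-x_{t-1})|$. Then $K=1$ by (4). Take $n=2^T$.

Under $P_0$ the episodes are independent, and the state starts at $1/3$. From $1/3$ it moves to $2/3$ or $0$, and from $2/3$ it moves to $1/3$ or $1$, each with probability $1/2$. The states $0$ and $1$ are absorbing. The return is Bernoulli with mean $s_T$, so $\tilde q_{i,t}=s_t$.

The law $P_j$ differs only in episode $j$. There the state alternates surely and the return has mean $1/3$. Let $\mathcal F$ consist of the Q-functions of $P_0,\ldots,P_n$, so $m=2^T+1$.

On the alternating path in episode $j$, the Q-values of $P_0$ and $P_j$ are at $N$-distance $T/3$. Given this path, the history has the same law under both. The two conditional mean squared errors therefore sum to at least $T^2/18$.

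Thus either some $P_j$ has squared error at least $T^2/36$, or $P_0$ has total squared error at least $n2^{-T}T^2/36=T^2/36$. With the plain square, the error can be of order $\ln^2m$.

## A2 Lower Bounds

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\tfrac{16}3(p-p')^2\qquad\text{for }p'\in[\tfrac14,\tfrac34].\tag{A5}$$

All MDPs below have one action. Their states record the time and everything observed so far in the episode, which ensures the Markov property.

**Lemma A1.** *Let each episode be generated from a uniform label $j\in\{1,\ldots,J\}$ and a hidden variable $\omega$. In the* fresh model*, $\omega$ is drawn independently for every episode. In the* table model*, $\omega=\lambda(j)$, where the table $\lambda$ is drawn once and has independent entries with the law of $\omega$. For every $[0,C]$-valued function of the $n$ episodes and their hidden variables, the expectations in the two models differ by at most $Cn^2/J$.*

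*Proof.* The two joint laws agree on the event that all labels are distinct. Its complement has probability at most $n^2/J$. □

### A2.1 Optimality of the Two Constants

**Theorem A3.** *Under the hypothesis of Theorem 3, (I) $a_n\ge K^2\lfloor\log_2m\rfloor/256$ for large $n$, and (II) $a_n=o(n)$ implies $b\ge\Pi^2$.*

*Proof of (I).* We use Assouad's method [19]. Let $k=\lfloor\log_2m\rfloor$. Choose a finitely valued martingale $X$ with $\mathrm EX_T^2=1$ and $\mathrm EN(X)^2\ge K^2/2$. Put $\varepsilon^2=k/(64n)$. For large $n$ we always have $\varepsilon\|X\|_\infty\le1/4$ and $\varepsilon N(X)\le K$.

For $\sigma\in\{\pm1\}^k$ define an MDP with state $(j,X_0,\ldots,X_t)$, where $j$ is uniform on $\{1,\ldots,k\}$ and independent of $X$. The return is Bernoulli with mean $1/2+\varepsilon\sigma_jX_T$. The Q-values are $f_t^\sigma=1/2+\varepsilon\sigma_jX_t$. Take $\mathcal F=\{f^\sigma\}$, so that $\mathrm{App}_M(\mathcal F)=0$.

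Let $\sigma$ and $\sigma'$ differ only at $j$. By (A5), their laws of at most $n$ episodes have KL divergence at most $64n\varepsilon^2/(3k)=1/3$. Their total variation distance is thus below $1/2$.

The states of the current episode have the same law under both MDPs and are independent of the past. If the current label is $j$, convexity gives

$$\ell_N(g_i-f^\sigma)+\ell_N(g_i-f^{\sigma'})\ge2\ell_N(\varepsilon X)=2\varepsilon^2N(X)^2 .$$

So the two expected losses on this label sum to at least $\varepsilon^2K^2/(2k)$. Average over $\sigma$, and sum over $j$ and the $n$ episodes. This gives $a_n\ge n\varepsilon^2K^2/4=kK^2/256$.

*Proof of (II).* Take a finite filtered space with outcome $\omega$ and a random vector $d$ with $\mathrm EM(d)^2=1$. Put $c=d-\bar d$ and $c_{T+1}=0$. We show that $b\ge\mathrm EN(c)^2$.

Let $h=1/(2T+2)$ and let $\varepsilon>0$ be small. Given $\omega$, draw independent signs $\xi_1,\ldots,\xi_{T+1}$ with

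$$\mathrm E[\xi_t\mid\omega]=\varepsilon(c_t-c_{t-1})/h .$$

Put $Z_t=1/2+h\sum_{s=1}^t\xi_s$ and $G=Z_{T+1}\in[0,1]$. The state $s_t$ consists of a uniform label $j$, the $\mathcal H_t$-atom of $\omega$, and $\xi_1,\ldots,\xi_t$. In the fresh model define

$$p_t=\mathrm E[G\mid\omega,s_t]=Z_t-\varepsilon c_t,$$

$$f'_t=\mathrm E[G\mid s_t]=Z_t-\varepsilon\,\mathrm E[c_t\mid s_t],\qquad f_t=Z_t+\varepsilon\bar d_t .$$

Both $f$ and $f'$ are functions of the state. For small $\varepsilon$ they take values in $[0,1]$, since $h\le Z_t\le1-h$ for $t\le T$. Let $\mathcal F=\{f,f'\}$, and let $g$ be the predictor from the hypothesis.

As $\varepsilon\to0$ the signs become independent of $\omega$, so $\mathrm E[c_t\mid s_t]\to\mathrm E[c_t\mid\mathcal H_t]=0$. Hence

$$\gamma(\varepsilon):=\mathrm E\,\ell_N(f'-p)=\varepsilon^2\big(\mathrm E\,N(c)^2+o(1)\big).\tag{A6}$$

This quantity depends on neither $n$ nor $J$.

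The states and returns of the fresh model form an MDP with Q-function $f'\in\mathcal F$. In the fresh model we therefore have

$$\sum_i\mathrm E\,\ell_N(g_i-f'_i)\le a_n.$$

Each fixed table $\lambda$ also defines an MDP. Its Q-values are $p$, evaluated at $\omega=\lambda(j)$. Since $f-p=\varepsilon d$, the average of $\mathrm{App}_M(\mathcal F)$ over tables is at most $n\varepsilon^2$. The loss is bounded on $[-1,1]^{T+1}$. If $J$ is chosen large enough in terms of $n$ and this bound, Lemma A1 gives, in the fresh model,

$$\sum_i\mathrm E\,\ell_N(g_i-p_i)\le bn\varepsilon^2+a_n+1.$$

By (A1) and Minkowski's inequality,

$$\sqrt{n\gamma(\varepsilon)}\le\sqrt{a_n}+\sqrt{bn\varepsilon^2+a_n+1}.$$

Letting $n\to\infty$ yields $\gamma(\varepsilon)\le b\varepsilon^2$. Now let $\varepsilon\to0$ in (A6), and take the supremum over $d$. □

### A2.2 No Decomposition Serves All Norms

We use the following consequence of the 2-smoothness of $\ell^p$ [20]. For $p\ge2$, every $\mathbb R^J$-valued martingale with $Y_0=0$ satisfies

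$$\mathrm E\|Y_T\|_p^2\le(p-1)\sum_t\mathrm E\|Y_t-Y_{t-1}\|_p^2 .\tag{A7}$$

**Theorem A4.** *For $T\ge2$ and $n=T^2$, there is a class of two predictors such that every $g$ has $\mathrm{Err}_N(g)\ge K(N)^2(cT/\ln T-1)$ for some seminorm $N$ and some MDP with Q-function in the class.*

*Proof.* Put $h=1/(8T)$, $\rho=T^{-1/2}$ and $J=4T^7$. An episode reveals a uniform label at time 0 and a pair of signs $(\xi_t,\sigma_t)$ at each time $t=1,\ldots,T$. The two predictors are

$$f_t^\alpha=\tfrac12+h\sum_{s=1}^t(\xi_s+\alpha\rho\sigma_s)\in[\tfrac14,\tfrac34],\qquad\alpha\in\{0,1\}.$$

The hidden variable is a uniform $\theta\in\{\pm1\}^T$. Given $\alpha$ and $\theta$, the pairs are independent with

$$\Pr[(\xi_t,\sigma_t)=(\xi,\sigma)]=\tfrac14\big(1+\tfrac12\theta_t(\sigma-\alpha\rho\xi)\big).$$

The return is Bernoulli with mean $f^\alpha_T$. We have $\mathrm E[\xi_t+\alpha\rho\sigma_t\mid\theta]=0$. So for every table $\lambda$, the MDP with $\theta=\lambda(j)$ has Q-function $f^\alpha$.

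*The norms.* Let

$$\Lambda_\theta(x)=\sum_{t=1}^T\theta_t(x_t-x_{t-1}),\qquad N_\lambda(x)=\max_j|\Lambda_{\lambda(j)}(x)|.$$

Apply (A7) with $p=2\ln J$ to the $J$ transforms $\Lambda_{\lambda(j)}(X)$ of a martingale $X$. This gives $K(N_\lambda)^2\le\kappa^2:=2\mathrm e\ln J$. Also $K(D)^2=2$ by (4), and $|\Lambda_\xi(x)|\le\sqrt T\,D(x)$.

Let $L$ be the largest value of $\mathrm{Err}_N(g)/K(N)^2$ over all MDPs $(\alpha,\lambda)$ and $N\in\{N_\lambda,D\}$. Write $\mathrm E_\alpha$ for expectation in the fresh model. Consider the three sums

$$\sum_i\mathrm E_\alpha\,\varphi\Big(\frac{|\Lambda_\theta(g_i-f^\alpha)|}{\kappa}\Big)\quad(\alpha=0,1),\qquad\sum_i\mathrm E_0\,\varphi\Big(\frac{|\Lambda_\xi(g_i-f^0)|}{\sqrt{2T}}\Big).\tag{A8}$$

Each integrand is at most $4T$, and $4Tn\cdot n^2/J=1$. By Lemma A1, each of the three sums is at most $L+1$.

*One episode.* In both fresh models the pairs are uniform and independent, and

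$$\mathrm E_\alpha[\theta_t\mid\text{label and pairs}]=(\sigma_t-\alpha\rho\xi_t)/2.$$

Fix the earlier episodes. Let $u$ and $v$ be the means of $\Lambda_\sigma(g_i)$ and $\Lambda_\xi(g_i)$ over the current label and pairs. They do not depend on $\alpha$. Then $\Lambda_\theta(g_i-f^\alpha)$ has conditional mean $(u-\alpha\rho v)/2$ under $\mathrm E_\alpha$, and $\Lambda_\xi(g_i-f^0)$ has conditional mean $v-1/8$.

By the triangle inequality, one of

$$|u|,\qquad|u-\rho v|,\qquad\rho\,|v-1/8|$$

is at least $\rho/24$. By Jensen's inequality, the three conditional expectations for episode $i$ in (A8) sum to at least $(\rho/(48\kappa))^2$.

*Summation.* By (A5), one observed episode contributes at most $\frac{16}3h^2\rho^2T=1/(12T^2)$ to the KL divergence between the two fresh models. The two laws of the earlier episodes thus have total variation distance below $1/2$. Consequently

$$3(L+1)\ge\frac n2\cdot\frac{\rho^2}{48^2\kappa^2}=\frac{T}{4608\,\kappa^2}.$$

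Since $\kappa^2=2\mathrm e\ln(4T^7)$, the claim follows. □

## A3 Evaluation of the Constants

**Theorem A5.** *Formula (4) holds for quadratic $N^2$ and $M^2$, and the entries of Table 1 hold.*

*Proof.* A martingale can be written as $X=\sum_{t=0}^T(X_t-X_{t-1})u_t$ with orthogonal coefficients. For quadratic $N^2$ this gives

$$\mathrm EN(X)^2=\sum_t\mathrm E(X_t-X_{t-1})^2\,N(u_t)^2\le\mathrm EX_T^2\,\max_tN(u_t)^2.$$

Together with $N(u_t)\le K$, this proves the formula for $K$.

For $\Pi$, let $\mathcal H_{T+1}$ contain all events. Put $d^{(0)}=\mathrm E[d\mid\mathcal H_0]$ and $d^{(k)}=\mathrm E[d\mid\mathcal H_k]-\mathrm E[d\mid\mathcal H_{k-1}]$. Then $d_t-\bar d_t=\sum_{k>t}d^{(k)}_t$. By orthogonality,

$$\mathrm EN(d-\bar d)^2=\sum_{k=1}^{T+1}\mathrm EN\big((d^{(k)})^{<k}\big)^2,\qquad\mathrm EM(d)^2=\sum_{k=0}^{T+1}\mathrm EM(d^{(k)})^2 .$$

This proves the upper bound for $\Pi$ in (4). Equality is attained by $d=\pm v$, with a fair sign that is revealed at time $k$.

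*Row 1.* Doob's inequality gives $K\le2$. Since $|\bar d_t|\le\mathrm E[\|d\|_\infty\mid\mathcal H_t]$, it also gives $\Pi\le1+2$.

*Row 2.* We have $D(u_t)^2=2$. Fix $k$. Let $E_-$ and $E_+$ be the sums of $(v_t-v_{t-1})^2$ over $t<k$ and over $t\ge k$. Then

$$\frac{D(v^{<k})^2}{D(v)^2}=\frac{E_-+v_{k-1}^2}{E_-+E_+}.$$

The ratio is at most 1 if $v_{k-1}=0$. Otherwise scale to $v_{k-1}=1$. Cauchy–Schwarz gives $E_-\ge1/k$ and $E_+\ge1/(T+2-k)$, with equality for a tent. The ratio decreases in $E_+$, and it is nonincreasing in $E_-$ when $E_+\le1$. Its maximum is therefore $(k+1)(T+2-k)/(T+2)$. Maximizing over $k$ gives the entry.

*Row 3.* For the upper bound, use $D(v^{<k})^2\le D(v)^2+v_{k-1}^2$ and

$$v_{k-1}^2\le\sum_t|v_t^2-v_{t-1}^2|\le2D(v)\|v\|_2\le\sqrt{T+1}\,M(v)^2.$$

For the lower bound, take a tent of height 1 and half-width $w=\lceil\sqrt{T+1}/2\rceil$, and cut it just after its peak. Then $D(v^{<k})^2\ge1$, while $M(v)^2\le2/w+2w/(T+1)\le6/\sqrt{T+1}$.

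*Rows 4 to 6.* Formula (4) gives $\Pi(\|\cdot\|_2,\|\cdot\|_2)=1$. The three seminorms are at most $2\|x\|_2$, $2\|x\|_2$ and $2\sqrt{T+1}\,\|x\|_2$, which yields the bounds on $\Pi$.

The bound on $K(V_r)$ is Lépingle's inequality [21]: for $r>2$, every martingale satisfies $\mathrm EV_r(X)^2\le C_r\,\mathrm EX_T^2$. In the last row, Cauchy–Schwarz gives $K^2\le T+1$, and a simple random walk with $T+1$ steps attains this value. □

## A4 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018.

[2] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019.

[3] M. Ielanskyi, K. Schweighofer, L. Aichberger, and S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.

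[4] Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

[5] X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

[6] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, and R. Wang. Minimax optimal regret bound for reinforcement learning with trajectory feedback. *ICML*, 2025.

[7] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[8] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. arXiv:2010.14657, 2020.

[9] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

[10] W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research*, 2023.

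[11] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

[12] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

[13] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

[15] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2nd edition, 2018.

[16] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[17] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

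[18] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[21] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.
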